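# Dimension-Free Ensemble Size for Multimodal Data Assimilation with an Accurate Forecast Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted ensembles can represent multimodal posteriors, but their weights tend to collapse in high dimension. We show that, given an accurate forecast score, the required ensemble size is set by the number of modes. Suppose that the forecast is an unknown mixture of $k$ smooth, strongly log-concave densities and that the observation is linear with Gaussian noise. Suppose also that the forecast score is available, independently of the ensemble, with inverse-polynomial $L^2$ error. We construct a filter that carries exactly $M$ weighted members and takes polynomially many Langevin steps. Its squared Hellinger error, averaged over observations from the model, is at most $Ck\log^2M/M$. The constant $C$ is universal, so the bound does not depend on the dimension or on the weights and overlaps of the components. The rate is optimal up to $\log^2M$ among methods that use $M$ forecast samples and subexponentially many density queries. The result extends to nonlinear observations under which the components remain Lipschitz images of a Gaussian. If every forecast has this structure, the bound grows at most linearly in the number of cycles. It does not grow when the forecast step preserves the component probabilities.

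## 1 Introduction

An ensemble filter pays for one run of the forecast model per member and per cycle. A few dozen members are therefore used for states with many thousands of coordinates. Whether so few members can represent a non-Gaussian posterior is a basic question in data assimilation. Plain importance weighting fails, because its weights collapse unless the ensemble is exponentially large (Snyder et al., 2008).

The adaptive ensemble conditional score filter (AECSF) of Zhang et al. (2026) starts a shared weighted ensemble at the forecast members. It introduces the likelihood gradually, resamples, and applies Langevin moves driven by a fitted forecast score. It performs well with 20 members in 10,000 dimensions. Its consistency theory, however, lets the ensemble grow at fixed dimension and compares the output with a numerical reference. This leaves open the question raised by its experiments: if the forecast score is accurate, how many members does a filter of this kind need to reach the true posterior?

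Three mechanisms make the answer appear to grow with the dimension. Likelihood tempering can suppress the correct mode exponentially at intermediate levels. Pointwise weights fluctuate with every observed coordinate. Scheduled resampling adds noise at every level, and the number of levels grows with the dimension.

We change one ingredient for each mechanism. We noise the observation while tempering, average each likelihood increment along a Langevin path, and resample only when a weight becomes large. The main contributions are:

- We prove that $M$ members give mean squared Hellinger error $O(k\log^2M/M)$ in any dimension, with polynomial work (Theorem 1 and Corollary 2). The assumptions are a $k$-component forecast with regular components, observations generated by the model, and an accurate forecast score.
- We bound the error of the recursive filter by the information that the observations carry about the component label. No filter stability is assumed. If the forecast step preserves the component probabilities, one ensemble size serves every horizon.
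- We prove a lower bound of order $k/M$ for every method that uses $M\ge k\ge2$ forecast samples and subexponentially many exact density and score queries (Theorem 3).

## 2 Related Work

**Small ensembles in high dimension.** Spatial localization gives dimension-free or logarithmic requirements for weakly coupled models (Rebeschini & van Handel, 2015; Cheng et al., 2026). Beskos et al. (2014) stabilize tempered weights at a fixed particle number for independent coordinates and mixing kernels. Our assumptions need no spatial structure and allow arbitrarily slow global mixing.

**Multimodal sampling.** The closest guarantee for weighted ensembles is that of Lee & Santana-Gijzen (2024), who analyze sequential Monte Carlo for overlapping mixtures. Their particle count is proportional to the number of levels and to a negative power of the smallest component weight along the path. Both factors are absent from our bound, which holds on average over the observation. Agarwal et al. (2026) and Son (2026) study Langevin annealing in the temperature of a multimodal potential. Koehler et al. (2024) show that a dimension-free number of samples *from the target* suffices to initialize Langevin dynamics. We have samples only from the forecast, which can be nearly singular to the posterior. Our spectral lemma combines their mixture comparison with the contraction principle of Milman (2018).

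**Posterior sampling from scores.** The noised-observation path is stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Xun et al. (2025) use this path, with an error criterion averaged over the observation, for strongly log-concave priors and $L^4$-accurate scores. They also treat locally log-concave priors given an additional localizing measurement. For general priors the problem is cryptographically hard (Gupta et al., 2024).

**Algorithmic ingredients.** Averaging weights along a Markov chain appears in linked importance sampling (Neal, 2005) and is related to waste-free sequential Monte Carlo (Dau & Chopin, 2022). Splitting and merging come from the weighted ensemble method (Huber & Kim, 1996); see also Grassberger (1997). What is new here is the proof that their combination needs a dimension-free number of members.

## 3 Filtering Problem and Noised-Observation Formulation

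Let $X_n\in\mathbb R^d$, $1\le n\le N$, be a Markov chain that can be simulated. After whitening, the observations are
$$Y_n=\mathcal H(X_n)+\xi_n,\qquad \xi_n\sim\mathcal N(0,\mathbf I_{d_y})\ \text{independently}.$$
Write $\pi_n^f$ and $\pi_n^a$ for the laws of $X_n$ given $Y_{1:n-1}$ and $Y_{1:n}$. For finite measures, let $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

In cycle $n$, draw an independent standard Brownian bridge $B^\circ$ in $\mathbb R^{d_y}$ and set $S_\rho=\rho Y_n+B^\circ_\rho$ for $0\le\rho\le1$. Then $S_\rho=\rho\mathcal H(X_n)+B_\rho$, where $B$ is a Brownian motion independent of the state. We call the paths $S$, up to the current cycle and level, the *history*. Given the history, $X_n$ has law
$$\pi_{n,\rho}(dz)\propto\pi_n^f(dz)\exp\big(\langle S_\rho,\mathcal H(z)\rangle-\tfrac\rho2|\mathcal H(z)|^2\big).\tag{1}$$
This path runs from $\pi_n^f$ to $\pi_n^a$. Setting $B^\circ=0$ recovers the tempered reference of AECSF.

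**Assumptions.** Each forecast has a decomposition into $k$ components, measurable in $Y_{1:n-1}$. Applying (1) to each component gives
$$\pi_{n,\rho}=\sum_{l=1}^kp_{n,l}(\rho)\,\mu_{n,l}(\rho),\qquad\sum_lp_{n,l}(\rho)=1.$$
There are constants $\kappa,L,D,\Lambda\ge1$ and $\varepsilon_{\rm sc}\ge0$ such that, for all $n\le N$ and $\rho\in[0,1]$:

- **(A1)** Each $\mu_{n,l}(\rho)$ is the image of $\mathcal N(0,\mathbf I_d)$ under a $\sqrt{\kappa_{n,\rho}}$-Lipschitz map. Here $\kappa_{n,\rho}$ may depend on the history, and $\mathbb E\kappa_{n,\rho}^2\le\kappa^2$.
- **(A2)** $\mathcal H$ is $C^2$ and $L$-Lipschitz, and $\mathbb E|\mathcal H(X_n)-\pi_n^f(\mathcal H)|^4\le D^4$.
- **(A3)** $\pi_n^f$ has a positive $C^2$ density, and $\mathbb E\,\pi_{n,\rho}(|\nabla^2\log\pi_{n,\rho}|_F^2)\le\Lambda^2$.
- **(A4)** A vector field $\widehat s_n$, determined by $Y_{1:n-1}$, satisfies $\mathbb E\,\pi_n^f(|\widehat s_n-\nabla\log\pi_n^f|^2)\le\varepsilon_{\rm sc}^2$.

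The filter is not given the decomposition. Section 5 verifies the structural assumptions for two model classes.

## 4 The Split–Merge Langevin Filter

The filter carries $M\ge3$ members $z^j$ with weights $W_j$ summing to one. Initially they are independent draws from $\pi_1^f$ with equal weights. Each cycle uses the levels $\rho_i=i/I$, with $\Delta=1/I$. A *run* at level $\rho$ iterates
$$z\leftarrow z+h\big[\widehat s_n(z)+\nabla\mathcal H(z)^\top(S_\rho-\rho\mathcal H(z))\big]+\sqrt{2h}\,\xi,\qquad\xi\sim\mathcal N(0,\mathbf I_d),\tag{2}$$
with independent noise for each member. The step size satisfies $h\le1$, and the run durations $\tau_1,\tau_2\ge1$ are multiples of $h$.

### 4.1 Path-averaged weights

The likelihood increment at level $i$ is
$$g_i(z)=\exp\big(\langle S_{\rho_i}-S_{\rho_{i-1}},\mathcal H(z)\rangle-\tfrac\Delta2|\mathcal H(z)|^2\big).$$
Each member performs a run of duration $\tau_1$ at level $\rho_{i-1}$. Its weight is multiplied by the average of $g_i$ over the $\tau_1/h$ visited points. It then moves to one of those points, chosen with probability proportional to $g_i$. Both operations can be done online with $O(d)$ storage per member.

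### 4.2 Split–merge resampling

After normalizing the weights, repeat the following while some weight exceeds $4/M$.

1. **Merge** the two lightest members. Keep one, chosen in proportion to its weight, and give it their total weight.
2. **Split** the heaviest member into two copies of half its weight.

The ensemble size remains $M$. A merged weight is at most $2/M$, so each repetition lowers $\sum_jW_j^2$ by at least $6/M^2$. Hence the loop terminates.

### 4.3 Analysis update and recursive filtering

**Algorithm 1** (one cycle).

1. Draw the bridge and form $S_{\rho_1},\dots,S_{\rho_I}$.
2. For $i=1,\dots,I$:
   - (a) update weights and positions as in Section 4.1;
   - (b) normalize and resample as in Section 4.2;
   - (c) *relax* every member by a run of duration $\tau_2$ at level $\rho_i$.
3. Propagate the members independently through the forecast model, keeping their weights.

Let $z^j$ be the positions just before the last relaxation of cycle $n$, and let $\widehat K$ be the kernel of that relaxation. The analysis distribution is the random measure
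$$\widehat\pi_n=\sum_{j=1}^MW_j\widehat K(z^j,\cdot).$$

### 4.4 Approximation error and optimality

For $0\le p\le1$, define
$$\psi(p)=\frac{(1+Mp)\log(1+Mp)-Mp\log(Mp)}{M},\qquad
\mathcal I=\sum_{n=1}^N\sum_{l=1}^k\mathbb E\big[\psi(p_{n,l}(0))-\psi(p_{n,l}(1))\big].$$
The function $\psi$ is concave, and
$$0\le\psi\le(1+\log(1+M))/M.\tag{3}$$
Thus $\mathcal I\ge0$ is a truncated form of the information that the observations give about the component labels.

Throughout, $C$ denotes a universal constant. Expectations in the following results are over the algorithm and over observations generated by the model.

**Theorem 1 (error bound).** Under (A1)–(A4),
$$\mathbb E\,d_H^2(\widehat\pi_N,\pi_N^a)\le C\Big(\frac kM+\mathcal I\log M+\mathcal R\Big),$$
where
$$\mathcal R=N\log^2M\,\big(D^2\sqrt{\varepsilon_1}+\varepsilon_2\big)+NI\sqrt{(\tau_1+\tau_2)(\varepsilon_{\rm sc}^2+h\Lambda^2)},$$
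$$\varepsilon_1=\sqrt{\frac{\tau_1}{\tau_2}}+\frac{\kappa\log(2d)}{\tau_2}+L\sqrt{\frac{\tau_1(d_y+D^2)}I},\qquad
\varepsilon_2=\frac{\kappa D^2}{\tau_1}+\frac{D^4}I.$$

The remainder $\mathcal R$ can be made small without adding members. Put $R_0=MND^2\log^2M$ and choose, up to rounding,
$$\tau_1=\kappa R_0,\qquad\tau_2=\tau_1R_0^4+\kappa R_0^2\log(2d),\qquad I=L^2\tau_1(d_y+D^2)R_0^4,$$
$$\varepsilon_0^2=h\Lambda^2=\frac1{(MNI)^2(\tau_1+\tau_2)}.\tag{4}$$
The number of Langevin steps and $1/\varepsilon_0$ are then polynomial in $M,N,d,d_y,\kappa,L,D,\Lambda$.

**Corollary 2 (dimension-free ensemble size).** Assume (A1)–(A4) with $\varepsilon_{\rm sc}\le\varepsilon_0$, and use (4). Then
$$\mathbb E\,d_H^2(\widehat\pi_N,\pi_N^a)\le\frac{CNk\log^2M}M.$$
If $p_{n+1,l}(0)=p_{n,l}(1)$ for all $n<N$ and all $l$, the factor $N$ can be removed.

*Proof.* The choices (4) give $\mathcal R\le C/M$. Bound each cycle's contribution to $\mathcal I$ by (3). In the second case the sum over cycles telescopes. ∎

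The final weighted members are also accurate. Since $W_j\le4/M$, their weighted average of any $|\varphi|\le1$ has mean squared error at most $4\,\mathbb Ed_H^2(\widehat\pi_N,\pi_N^a)+4/M$.

**Theorem 3 (lower bound).** Let $d\ge50$, $k\ge2$ and $\mathcal H(x)=x_1$. Consider any method that receives the observation $Y$ and $M$ independent forecast samples, and outputs a point $\widehat X$. It may query the exact forecast density and its derivatives at up to $e^{d/4}$ points. There is a $k$-component forecast for which
$$\mathbb E\,d_H^2\big(\mathrm{Law}(\widehat X\mid Y),\pi^a\big)\ge\frac{k-1}{32\max(M,k)}.$$
Its component potentials have Hessians between $\mathbf I_d/32$ and $\mathbf I_d$, and it satisfies (A2) with $D\le Ck\sqrt{\log(M+k)}$.

By convexity, the same bound applies to a random output measure that can be sampled within the query budget.

The proof of Theorem 1 has two parts. First, path averaging removes the variation of $\mathcal H$ within components, so weights change mainly when the observation reveals something about the label (Appendix B). Second, only splits and the final weights contribute to a second-moment bound for the ensemble. Each split requires a weight to have grown, and can therefore be charged to that information (Appendix C). Appendix D proves Theorem 3.

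## 5 Examples

In Sections 5.1 and 5.2, the forecast components have densities $e^{-\phi_l}$ with $\alpha\mathbf I_d\preceq\nabla^2\phi_l\preceq\beta\mathbf I_d$. Their weights and overlaps are arbitrary. Appendix D.1 verifies the stated constants, which may be rounded up to one.

### 5.1 Linear observations

Let $\mathcal H$ be linear with norm at most $L$. Then (A1) and (A3) hold with $\kappa=1/\alpha$ and $\Lambda^2=8d^2(\beta+L^2)^2$. The locations of the modes enter only through the observed spread $D$, which affects the work and not the ensemble size.

### 5.2 Saturating observations

Let the components be product measures. Let $\mathcal H$ act coordinatewise by a function that is bounded by $H_0$, together with its first two derivatives. This covers mixtures of diagonal Gaussians observed through the arctangent. Then (A1)–(A3) hold with $\kappa^2=2d\,e^{42H_0^2}/\alpha^2$, and with $L,D,\Lambda$ polynomial in $d,\beta,H_0$. The work is polynomial in $d$ for fixed $H_0$.

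### 5.3 Why the observation is noised

Take $\pi^f=\frac12\mathcal N(0,\mathbf I_d)+\frac12\mathcal N(0,4\mathbf I_d)$ and $\mathcal H(x)=x$. Under plain tempering, the log odds of the wide component are
$$\frac d2\log\frac{1+\rho}{1+4\rho}+\frac{\rho|y|^2}2\Big(\frac1{1+\rho}-\frac1{1+4\rho}\Big).$$
For large $d$, a typical observation from that component has $|y|^2/d\in[4.9,5.1]$. The log odds are then below $-0.07d$ at $\rho=0.1$ and above $0.27d$ at $\rho=1$. Tempering thus suppresses the correct component on the way to the posterior, as in the examples of Woodard et al. (2009). Along (1), the component probabilities are martingales. A component whose probability falls to $\epsilon$ later recovers to $1/2$ with probability at most $2\epsilon$.

## 6 Discussion and Conclusion

For $k$-component forecasts with an accurate score, about $k/\varepsilon$ members are necessary and sufficient, up to logarithms, for an efficient analysis update with squared Hellinger error $\varepsilon$. The dimension affects the number of Langevin steps and the required score accuracy, but not the ensemble size.

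The guarantee concerns a modified filter and does not apply to AECSF itself. Assumption (A4) excludes a score fitted from the same small ensemble. The error is averaged over correctly specified observations, and the polynomial in (4) is large. We report no numerical experiments, so the practical value of the three modifications remains to be tested.

## A Reference Process and Notation

In proving Theorem 1 we may assume $M\ge k$ and $\varepsilon_1\le1$, since $d_H^2\le2$ for probability measures.

Number the levels of all cycles as *stages* $t=1,\dots,T=NI$, and suppress $n$. Let $\pi_t^-$ and $\pi_t$ be the measure (1) at the start and end of stage $t$. For $\rho$ in that stage, put $G_\rho=d\pi_\rho/d\pi_t^-$, with final value $G_t$. By Bayes' rule, $G_\rho(z)$ is also a likelihood ratio for the new part of $S$. It compares the law given the state $z$ with the law given only the earlier history.

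Regard each relaxation as the beginning of the next stage. A member at $x_{t-1}$ is then relaxed, is forecast if a new cycle starts, and performs its averaging run. For $t=1$ the first two steps are replaced by a draw from $\pi_1^f$. Let $\widehat Q_t(x_{t-1},\cdot)$ be the law of the list $\omega_t$ of points visited in the averaging run. The selected point is $x_t$. We write $\bar G_t$ and $\bar G_\rho$ for the averages of $G_t$ and $G_\rho$ over $\omega_t$.

Let $Q_t$ be the same kernel with (2) replaced by the exact Langevin diffusion for (1), observed every $h$ units of time. Let $K_t(x,z)$ be the density, relative to $\pi_t$, of the exact relaxation following stage $t$. Define
$$\Theta_t(x)=\int K_t(x,z)^2\,\pi_t(dz),\qquad\chi_t=\min(1,\Theta_t/M).$$

**The reference law $\mathsf P$** lets a single member generate the observations. At stage $t$, draw $\omega_t\sim Q_t(x_{t-1},\cdot)$ and choose $x_t$ uniformly from $\omega_t$. During the stage, let $dS=\mathcal H(x_t)\,d\rho+dB$. Finally, draw $Z$ from $K_T(x_T,z)\pi_T(dz)$. Write $\mathsf E$ for expectation under $\mathsf P$.

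**Lemma A.1 (reference law).**

(i) Under $\mathsf P$, the history has its true law. Given the history at the start of stage $t$, the path $\omega_t$ is stationary for $\pi_t^-$. Given the history up to a level $\rho$ in that stage, $x_t\sim\pi_\rho$. Given the whole history, $Z\sim\pi_N^a$.

(ii) Run one member with the exact kernels on true observations, without resampling, and draw $Z\sim\pi_N^a$ independently of it. Relative to this law, $\mathsf P$ has density $K_T(x_T,Z)\prod_t\bar G_t$.

*Proof.* Langevin diffusion preserves its target, and the forecast maps $\pi_n^a$ to $\pi_{n+1}^f$. Part (i) follows by induction and Bayes' rule. Under $\mathsf P$, given $\omega_t$ and the past, the new part of $S$ has likelihood ratio $\bar G_t$. Given that part as well, $x_t$ is chosen from $\omega_t$ in proportion to $G_t\propto g_i$. This proves (ii). ∎

We will use the following spectral inequality for a stationary Langevin diffusion $(z_u)$ with law $\pi$:
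$$\mathbb E|f(z_u)-f(z_0)|^2\le2u\,\pi(|\nabla f|^2).\tag{5}$$

## B Estimates for a Single Member

### B.1 Relaxation

Let $\kappa_t$ be the constant in (A1) at the end of stage $t$. The event $E_t=\{\kappa_t\le\tau_2/\log(2d)\}$ depends only on the history, and $\mathsf P(E_t^c)\le\kappa\log(2d)/\tau_2$.

**Lemma B.1 (spectral bounds).** Write $\pi_t=\sum_lp_l\mu_l$. Let $\Phi(x)=K_t(x,\cdot)\in L^2(\pi_t)$ and $c_l=\mu_l(\Phi)$. On $E_t$,
$$\pi_t(\Theta_t)\le2k,\qquad\pi_t(\|\nabla\Phi\|^2)\le\frac k{\tau_2},\qquad\|c_l\|^2\le\frac1{p_l},\qquad\sum_lp_l\,\mu_l(\|\Phi-c_l\|^2)\le\frac{\kappa_tk}{\tau_2}.$$

*Proof.* Let $\mathcal T_l$ be the maps in (A1). The map $f\mapsto(\sqrt{p_l}\,f\circ\mathcal T_l)_l$ embeds $L^2(\pi_t)$ isometrically into $k$ copies of Gaussian $L^2$ space. It multiplies Dirichlet energy by at most $\kappa_t$. By the min–max principle, the Langevin eigenvalues $\lambda_j$ dominate those of $k$ Ornstein–Uhlenbeck operators divided by $\kappa_t$. Hence, on $E_t$,
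$$\sum_je^{-\tau_2\lambda_j}\le k(1-e^{-\tau_2/\kappa_t})^{-d}\le2k.$$
The first two quantities in the lemma equal $\sum_je^{-2\tau_2\lambda_j}$ and $\sum_j\lambda_je^{-2\tau_2\lambda_j}$. Their bounds follow from this display and $\lambda e^{-\tau_2\lambda}\le1/(e\tau_2)$.

Next, $c_l$ is the semigroup applied to $d\mu_l/d\pi_t$, a density bounded by $1/p_l$. This gives the third bound. The fourth follows from the second, because each $\mu_l$ has Poincaré constant at most $\kappa_t$. ∎

### B.2 Information about the label

Put $m_l(\rho)=\mu_l(\rho)(\mathcal H)$ and $\bar m_\rho=\pi_\rho(\mathcal H)$. The responsibilities $r_l=p_l\,d\mu_l/d\pi_\rho$ do not depend on $\rho$ within a cycle. A *label* of a point $z$ is a draw from $(r_l(z))_l$. Given the history, a label of $x_t$ has law $(p_l(\rho))_l$. Given also that the label is $l$, the point has law $\mu_l(\rho)$.

**Lemma B.2 (information budget).**
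$$\sum_{n=1}^N\mathbb E\int_0^1\sum_l\frac{p_l\,|m_l-\bar m|^2}{1+Mp_l}\,d\rho=2\mathcal I.$$

*Proof.* The filtering equation for a static signal gives $dp_l=p_l\langle m_l-\bar m,\,dS-\bar m\,d\rho\rangle$, and $S-\int\bar m$ is a Brownian motion (Liptser & Shiryaev, 2001). Apply Itô's formula with $\psi''(p)=-1/(p(1+Mp))$. Localization is removed by bounded and monotone convergence. ∎

### B.3 Path averaging

Fix a level $\rho$ in stage $t$. Let $\mathcal G$ be generated by $\omega_t$ and the history up to $\rho$, and let $\theta$ be a label of $x_t$. Set
$$a_\rho=\mathsf E[\mathcal H(x_t)\mid\mathcal G],\qquad\tilde a_\rho=\mathsf E[m_\theta(\rho)\mid\mathcal G].$$

**Lemma B.3 (averaging error).** $\mathsf E|a_\rho-\tilde a_\rho|^2\le C\varepsilon_2$.

*Proof.* Let $\rho_-$ be the start of the stage. Let $\mathcal A$ be a $\sigma$-field containing the history up to $\rho_-$. Suppose that $\mathcal A$, $x_t$ and a random vector $R$ are jointly independent of the stage's observation noise. By the filtering equation, the martingale $\mathsf E[R\mid\mathcal A,S_{\le\rho}]$ has diffusion matrix $\mathrm{Cov}(R,\mathcal H(x_t)\mid\mathcal A,S_{\le\rho})$. Cauchy–Schwarz and (A2) give
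$$\mathsf E\big|\mathsf E[R\mid\mathcal A,S_{\le\rho}]-\mathsf E[R\mid\mathcal A]\big|^2\le\Delta D^2\,(\mathsf E|R|^4)^{1/2}.\tag{6}$$

Apply (6) twice. First adjoin $\theta$ to the history and take $R=\mathcal H(x_t)-\pi^f(\mathcal H)$. This gives $\mathsf E|m_\theta(\rho)-m_\theta(\rho_-)|^2\le\Delta D^4$. Then adjoin $\omega_t$ instead and take $R=\mathcal H(x_t)-m_\theta(\rho_-)$. It follows that, up to mean squared error $C\Delta D^4$, the difference $a_\rho-\tilde a_\rho$ equals the average over $\omega_t$ of
$$e(z)=\mathcal H(z)-\sum_lr_l(z)\,m_l(\rho_-).$$

Condition on the history at $\rho_-$ and write $\pi=\pi_t^-$. For each coordinate $i$ and each test function $f$,
$$|\pi(e_if)|=\Big|\sum_lp_l\,\mathrm{Cov}_{\mu_l}(\mathcal H_i,f)\Big|\le\big(\kappa_{n,\rho_-}\mathrm{Var}_\pi\mathcal H_i\big)^{1/2}\,\pi(|\nabla f|^2)^{1/2}.$$
So the spectral measure $\sigma_i$ of $e_i$ satisfies $\int\lambda^{-1}d\sigma_i\le\kappa_{n,\rho_-}\mathrm{Var}_\pi\mathcal H_i$. Its total mass is at most $\mathrm{Var}_\pi\mathcal H_i$, by Jensen's inequality. As in Kipnis & Varadhan (1986), the stationary average of $e_i$ over $\tau_1/h$ points has second moment at most
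$$\frac h{\tau_1}\int\coth\frac{\lambda h}2\,d\sigma_i\le\frac1{\tau_1}\int\Big(h+\frac2\lambda\Big)d\sigma_i.$$
Summing over $i$ and using (A1), (A2) and Cauchy–Schwarz gives at most $3\kappa D^2/\tau_1$. ∎

### B.4 The clock of a member

Define
$$q_t=\int_{\text{stage }t}|a_\rho-\bar m_\rho|^2\,d\rho,\qquad V_t=\sum_{r\le t}q_r.$$
Here $a_\rho$ is the $G_\rho$-weighted average of $\mathcal H$ over $\omega_t$. Thus $q_t$ is a function of $\omega_t$ and the history, and is defined for any member. The next lemma shows that little clock time is spent where $\chi_t$ is large.

**Lemma B.4 (clock bounds).**
$$\mathsf EV_T\le4(1+M)\mathcal I+CN\varepsilon_2,\qquad\sum_t\mathsf E[q_t\chi_t(x_t)]\le32\,\mathcal I+CN\big(\varepsilon_2+D^2\sqrt{\varepsilon_1}\big).$$

*Proof.* Fix $\rho$ in stage $t$. Given $\mathcal G$, draw a copy $(x',\theta')$ of $(x_t,\theta)$, independently of everything else. Put $v=|m_{\theta'}(\rho)-\bar m_\rho|^2$. Then $\mathsf Ev^2\le16D^4$ and
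$$|a_\rho-\bar m_\rho|^2\le2|a_\rho-\tilde a_\rho|^2+2\,\mathsf E[v\mid\mathcal G].\tag{7}$$
By Lemma B.2, the integral of $\mathsf E[v/(1+Mp_{\theta'}(\rho))]$ over all stages is $2\mathcal I$. Together with Lemma B.3, this proves the first bound.

For the second, define
$$\Xi=\Big(\chi_t(x_t)-\frac8{1+Mp_{\theta'}(\rho)}\Big)_+\in[0,1].$$
Conditional independence and Cauchy–Schwarz give
$$\mathsf E\big[\mathsf E[v\mid\mathcal G]\,\chi_t(x_t)\big]=\mathsf E[v\chi_t(x_t)]\le8\,\mathsf E\frac v{1+Mp_{\theta'}(\rho)}+4D^2\sqrt{\mathsf E\Xi}.$$
By (7), it remains to prove $\mathsf E\Xi\le C\varepsilon_1$.

Let $p^+$ denote the component probabilities at the end of the stage. Since $\min(1,4/u)\le8/(1+u)$, we have $\Xi\le\Xi_1+\Xi_2+\Xi_3$, where
$$\Xi_1=|\chi_t(x_t)-\chi_t(x')|,\quad\Xi_2=\Big(\chi_t(x')-\frac2{Mp^+_{\theta'}}\Big)_+,\quad\Xi_3=\mathbf 1\{p^+_{\theta'}<p_{\theta'}(\rho)/2\}.$$
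Each term lies in $[0,1]$.

*Change of measure.* Condition on the history at the start of the stage. Let $\mathsf P^0$ be the law under which $x_t$ and $x'$ are independent uniform points of $\omega_t$, and the new part of $S$ is independent of the path, the points and the labels. Let $d\mathsf P^1=G_t(x')\,d\mathsf P^0$, so that under $\mathsf P^1$ the point $x'$ generates the observation. On the variables of this stage,
$$\frac{d\mathsf P}{d\mathsf P^0}=\frac{G_t(x_t)\,G_\rho(x')}{\bar G_\rho}.$$
We have $\mathsf E\log G_t(x_t)=\frac12\int\mathsf E|\mathcal H(x_t)-\bar m|^2\le\Delta D^2/2$. The same bound holds for $\mathsf E\log G_\rho(x')$, and $\mathsf E\log\bar G_\rho\ge0$. By Pinsker's inequality, $\mathsf P$ and $\mathsf P^1$ are within $D\sqrt\Delta\le\varepsilon_1$ of $\mathsf P^0$ in total variation. At a cost $C\varepsilon_1$, we may therefore use any of the three laws and restrict to $E_t$.

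*The term $\Xi_1$, under $\mathsf P^0$.* Put $f=\chi_t\min(1,\sqrt{G_t})$. Replacing $\chi_t$ by $f$ at either point costs at most $\mathsf E^0(1-G_t(x'))_+\le D\sqrt\Delta$. Also,
$$|\nabla f|\le\sqrt{G_t}\,|\nabla\chi_t|+\tfrac12|\nabla\log G_t|,\qquad|\nabla\chi_t|\le2\|\nabla\Phi\|/\sqrt M.$$
Lemma B.1 and $M\ge k$ give $\pi_t(|\nabla\chi_t|^2)\le4/\tau_2$ on $E_t$. The formula for $g_i$ gives $\mathsf E^0\pi_t^-(|\nabla\log G_t|^2)\le L^2(\Delta d_y+2\Delta^2D^2)$. Under $\mathsf P^0$ the path is stationary given $S$, so (5) yields
$$\mathsf E^0\big[|f(x_t)-f(x')|^2;E_t\big]\le16\tau_1/\tau_2+\tau_1L^2(\Delta d_y+2\Delta^2D^2)\le C\varepsilon_1^2.$$

*The term $\Xi_2$, under $\mathsf P^1$.* Given the history at the end of the stage, $(\theta',x')$ follows the mixture decomposition of $\pi_t$. Since $\Theta_t\le2\|c_l\|^2+2\|\Phi-c_l\|^2$, Lemma B.1 gives $\mathsf E^1[\Xi_2;E_t]\le2\kappa k/(M\tau_2)\le C\varepsilon_1$.

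*The term $\Xi_3$, under $\mathsf P^1$.* Its expectation is at most $\mathbb E\sum_l(p_l(\rho)-p_l^+)_+$. The rest of the stage carries information at most $\Delta D^2/2$ about the label, so Pinsker's inequality bounds this by $D\sqrt\Delta$. ∎

## C Error of the Ensemble

### C.1 Checkpoints and discarded lineages

The constructions in this subsection are used only in the analysis. A *lineage* is a member's sequence of paths and selected points. Both halves of a split inherit the lineage, and the survivor of a merge keeps its own.

Let $\gamma=C_0\log M$ for a large universal $C_0$, and let $U$ be an independent uniform variable on $[0,1)$. Stage $t$ is a *checkpoint* of a lineage if $t=T$ or
$$\lfloor U+\gamma V_t\rfloor>\lfloor U+\gamma V_{t-1}\rfloor.$$
Given the lineage and history, a stage $t<T$ is a checkpoint with probability at most $\gamma q_t$. Lemmas B.1 and B.4 give
$$\mathcal C:=\mathsf E\sum_{\text{checkpoints }t}\chi_t(x_t)\le C\Big(\frac kM+\mathcal I\log M+\mathcal R\Big).\tag{8}$$

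Attach a random mark to each transition so that, under either $Q_t$ or $\widehat Q_t$, the *successful* transitions have kernel $Q_t\wedge\widehat Q_t$. Do the same for the final relaxation. A lineage is *discarded* at the first stage $t$ at which one of the following occurs.

- (a) Its transition is unsuccessful.
- (b) $\prod_{t'<r\le t}\bar G_r>1.1$ for some $t'<t$ with no checkpoint strictly between $t'$ and $t$.
- (c) Stage $t$ is a checkpoint and $\Theta_t(x_t)>M$.

Until then it is *alive*. Let $\delta$ be the $\mathsf P$-probability that the lineage is discarded or that its final relaxation is unsuccessful.

**Lemma C.1 (discarded mass).** $\delta\le C(k/M+\mathcal I\log M+\mathcal R)$.

*Proof.* Case (c) has probability at most $\mathcal C$.

For (a), every exact run under $\mathsf P$ is stationary given the history. Moreover, $\mathbb E[\pi_{n,\rho}\mid Y_{1:n-1}]=\pi_n^f$, so (A4) controls the score error at every level. We use the Girsanov bound as in Chen et al. (2023), together with (5) and (A3). The mean relative entropy between an exact and an implemented run of duration $\tau$ is at most $\frac\tau2(\varepsilon_{\rm sc}^2+2h\Lambda^2)$. Pinsker's inequality, summed over all $2NI$ runs, bounds the probability of an unsuccessful transition by $C\mathcal R$.

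For (b), use the filtration that reveals $\omega_t$ at the start of stage $t$, the path $S$ continuously, and $x_t$ at the end. The log weight $\ell=\sum_{r<t}\log\bar G_r+\log\bar G_\rho$ is continuous and satisfies
$$d\ell=\langle a-\bar m,\,dS-a\,d\rho\rangle+\tfrac12|a-\bar m|^2\,d\rho.$$
Here $S-\int a$ is a Brownian motion. By a time change, $\ell=\mathcal B_V+V/2$ for a scalar Brownian motion $\mathcal B$.

Since $\mathsf Eq_t^2\le16\Delta^2D^4$, every $q_t$ is at most $1/\gamma$ except with probability $16\gamma^2ND^4/I$. When this holds, an interval as in (b) has clock length at most $2/\gamma$. For $\gamma\ge100$, case (b) then forces $\mathcal B$ to move by at least $0.04$ from the start of some window $[j/\gamma,(j+3)/\gamma]$ with $j/\gamma\le V_T$.

The event $\{j/\gamma\le V_T\}$ is determined at the start of the window. Each window therefore contributes conditional probability at most $2e^{-0.0016\gamma/6}\le2M^{-3}$. The total is at most $2M^{-3}(1+\gamma\mathsf EV_T)$, and Lemma B.4 completes the proof. ∎

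### C.2 A second-moment bound

Return to the implemented filter, run on true observations. Give each member an unnormalized weight $w_j$. It starts at $1/M$, is multiplied by $\bar G_t$ at stage $t$, is halved at a split, and is replaced by the total at a merge. Put $A_t=\sum_jw_j$, so that $W_j=w_j/A_t$.

Through stage $t$, the algorithm uses the observations only through the history up to that stage. Hence the future of $S$ is independent of the ensemble given the history. In particular, $A_t$ is a martingale with mean one.

Consider a *clamped* filter, defined with $A_t'=\min(1.1,\max(0.9,A_t))$. It repeats the resampling loop while some $w_j>4A_t'/M$, and skips any merge whose total weight would exceed $2A_t'/M$. Its loop terminates for the same reason as before. It coincides with the actual filter until $A_t$ leaves $[0.9,1.1]$, and it always has three properties:

- merged weights are at most $2.2/M$;
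- only weights above $3.6/M$ are split;
- all weights are at most $4.4/M$ at the end of each stage.

The rest of this subsection concerns the clamped filter.

Draw $Z\sim\pi_N^a$ independently of the ensemble given the history. Let $\widetilde K\le K_T$ be the density of the successful part of the final relaxation. For fixed $(S,Z,U)$ and a lineage through stage $t$, define
$$b_t=\mathbb E\Big[\widetilde K(x_T,Z)\,\mathbf 1\{\text{alive at }T\}\prod_{r>t}\bar G_r\Big].$$
The expectation is over a *lone continuation* of the lineage, meaning one without resampling.

By Lemma A.1(ii), $b_0$ is the conditional $\mathsf P$-probability of survival given $(S,Z,U)$. Thus $b_0\le1$ and $\mathbb Eb_0=1-\delta$.

Likewise, $b_t$ is at most the likelihood ratio under $\mathsf P$ of the future of $(S,Z)$ given $x_t$, relative to its law given the history alone. That future depends on $x_t$ only through the relaxed point. Data processing for the $\chi^2$ divergence gives
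$$\mathbb E\big[b_t^2\mid U,\text{ history and lineage through }t\big]\le\Theta_t(x_t)\,\mathbf 1\{\text{alive at }t\}.\tag{9}$$

**Proposition C.2 (second moment).** The final sum $F=\sum_jw_jb_T^j$ satisfies $\mathbb EF=1-\delta$ and $\mathbb E(F-1)^2\le10\,\mathcal C+2\delta$.

*Proof.* **Step 1: unbiasedness.** Fix $(S,Z,U)$. Splits preserve weighted sums over lineages, and merges preserve their conditional means. Consider a member of weight $w$ and any nonnegative function of its later lineage. The weighted sum of that function over the member's descendants has the same mean as its value on a lone continuation, multiplied by $w\prod\bar G_r$. In particular, $\mathbb EF=\mathbb Eb_0$.

**Step 2: only splits increase the cross terms.** Let
$$O=\sum_{j\ne j'}w_jb^j\,w_{j'}b^{j'}.$$
Initially $O\le b_0^2\le1$. Independent moves and weight updates preserve its conditional mean. A merge deletes the terms pairing the two merged members and preserves the mean of the remaining terms. Splitting a member adds $w^2b^2/2$. Therefore
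$$\mathbb EF^2\le1+\mathbb E\sum_{\text{splits}}w^2b^2+\mathbb E\sum_jw_j^2(b_T^j)^2.\tag{10}$$
A lineage alive at a checkpoint $t$ has $\Theta_t(x_t)=M\chi_t(x_t)$. By (9), Step 1 and Lemma A.1(ii), the last term of (10) is at most $4.4\,\mathsf E\chi_T(x_T)\le4.4\,\mathcal C$.

**Step 3: charge a split to the next checkpoint.** Consider a split of an alive member at stage $t$. Rule (b) gives $\bar G_t\le1.1$, so $w\le4.84/M$.

Let $t^*\ge t$ be the first checkpoint of a lone continuation, and put $\Pi=\prod_{t<r\le t^*}\bar G_r$. For fixed $(S,Z,U)$, optional stopping gives $b_t=\mathbb E[\Pi b_{t^*}]$. Also, $\Pi\le1.1$ whenever the continuation is alive at $t^*$. Jensen's inequality therefore gives $b_t^2\le1.1\,\mathbb E[\Pi b_{t^*}^2]$.

Now average over $(S,Z,U)$ and apply (9) at $t^*$. This is valid because $w$, $\Pi$ and $t^*$ involve the history only through stage $t^*$. The expected contribution of the split is at most
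$$5.4\,\mathbb E\big[w\,\Pi\,\chi_{t^*}(x_{t^*})\,\mathbf 1\{\text{alive at }t^*\}\big].$$
By Step 1, the last expectation equals the expected sum of weight times $\chi$ over the alive descendants of the split, each taken at the end of its first checkpoint stage at or after $t$.

**Step 4: no checkpoint is charged twice.** Suppose that two splits on one alive lineage, at stages $t_1\le t_2$, are charged to the same checkpoint. Then none of the stages $t_1,\dots,t_2-1$ is a checkpoint.

Let $t'\ge t_1$ be the stage of the last split or merge on the lineage before the second split. Just after that operation its weight is at most $2.42/M$. At the second split its weight exceeds $3.6/M$. Hence $t'<t_2$ and
$$\prod_{t'<r\le t_2}\bar G_r>3.6/2.42>1.1.$$
Rule (b) would have discarded the lineage, which is a contradiction.

Summing the charges, and using Step 1 and Lemma A.1(ii) again, bounds the split term in (10) by $5.4\,\mathcal C$. Thus $\mathbb EF^2\le1+10\,\mathcal C$, and the proposition follows. ∎

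### C.3 Proof of Theorem 1

Let $\Gamma=\sum_jw_j\widehat K(x_T^j,\cdot)$ be the unnormalized output of the clamped filter. Its mass is $A_T$. Viewing $F$ as a function of $Z$, we have $F\pi_N^a\le\Gamma$.

For measures $\mu\le\nu$, the quantity $d_H^2(\mu,\nu)$ is at most the difference of their masses. The triangle inequality and Proposition C.2 give
$$\mathbb E\,d_H^2(\Gamma,\pi_N^a)\le2\,\mathbb E(A_T-F)+2\,\mathbb E(\sqrt F-1)^2\le20\,\mathcal C+6\delta=:\mathcal E.$$

The reverse triangle inequality gives $|\sqrt{A_T}-1|\le d_H(\Gamma,\pi_N^a)$. This has two consequences. First, $d_H(\Gamma/A_T,\pi_N^a)\le2d_H(\Gamma,\pi_N^a)$. Second, Doob's inequality for the submartingale $(\sqrt{A_t}-1)^2$ gives
$$\mathbb P\big(A_t\notin[0.9,1.1]\text{ for some }t\big)\le\mathcal E/(\sqrt{1.1}-1)^2.$$
Outside this event the actual and clamped filters coincide, so $\widehat\pi_N=\Gamma/A_T$. Hence $\mathbb E\,d_H^2(\widehat\pi_N,\pi_N^a)\le C\mathcal E$. Equation (8) and Lemma C.1 complete the proof. ∎

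## D Examples and Lower Bound

### D.1 Verification of the examples

**Assumption (A3).** Let $\pi=\sum_lp_le^{-\phi_l}$ have sub-Gaussian components with $\|\nabla^2\phi_l\|_{\rm op}\le\beta'$. Differentiating the mixture gives
$$|\nabla^2\log\pi|_F\le\beta'\sqrt d+\sum_lr_l|\nabla\phi_l|^2.$$
Integration by parts gives $\mu_l(|\nabla\phi_l|^2)\le d\beta'$ and $\mu_l(|\nabla\phi_l|^4)\le(d+2)\beta'\mu_l(|\nabla\phi_l|^2)$. Hence $\pi(|\nabla^2\log\pi|_F^2)\le8d^2\beta'^2$.

In Section 5.1 take $\beta'=\beta+L^2$. In Section 5.2 take $\beta'=\beta+2H_0^2+H_0|S_\rho|_\infty$, and use $|S_\rho|_\infty\le H_0+|B_\rho|$.

**Assumption (A1).** Caffarelli's theorem states that an $\alpha$-strongly log-concave law is the image of the standard Gaussian under an $\alpha^{-1/2}$-Lipschitz monotone map (Caffarelli, 2000). A linear observation preserves $\alpha$-strong log-concavity, which settles Section 5.1.

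For Section 5.2, let $\mathcal U$ be the Gaussian isoperimetric function. A positive density $f$ on $\mathbb R$ with distribution function $F$ is a monotone $c$-Lipschitz image of the Gaussian exactly when $f\ge\mathcal U(F)/c$. Suppose that $c_1\le f/f_0\le c_2$. Then $\min(F,1-F)\le c_2\min(F_0,1-F_0)$, and concavity and symmetry give $\mathcal U(F)\le c_2\,\mathcal U(F_0)$. The Lipschitz constant therefore grows by a factor of at most $c_2/c_1$.

In coordinate $i$, the exponent in (1) has oscillation at most $2H_0|B_{\rho,i}|+\frac52H_0^2$. Taking the product of the coordinate maps gives $\mathbb E\kappa_{n,\rho}^2\le2d\,e^{42H_0^2}/\alpha^2$.

### D.2 Proof of Theorem 3

We hide narrow components in the tail of a wide one, following an idea of Ge et al. (2018).

**Construction.** Let $\varphi$ and $\varphi_0$ be the densities of $\mathcal N(0,\mathbf I_d)$ and $\mathcal N(0,16\mathbf I_d)$. Put $w=1/(4\max(M,k))$ and $b=C_1\sqrt{\log(M+k)}$, with $C_1$ large. Draw independent uniform unit vectors $v_1,\dots,v_{k-1}\in\mathbb R^{d-1}$, and set $a_l=(lb,Rv_l)$.

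Let $\zeta$ be a smooth cutoff equal to one on $[0,0.5]$ and zero on $[0.6,\infty)$. Define
$$\pi^f(x)=c\,\varphi_0(x)+w\sum_{l<k}\zeta(|x-a_l|/R)\,\varphi(x-a_l).\tag{11}$$
The normalizing coefficient $c\in[3/4,1]$ does not depend on the $v_l$. Equivalently,
$$\pi^f=(c-\epsilon)\varphi_0+w\sum_{l<k}\varphi(\cdot-a_l),$$
where $\epsilon\varphi_0$ is the sum of the removed tails.

On the $l$th tail, $r=|x-a_l|\ge R/2$, so $|x|\le3.2r$ for large $R$. Therefore $\varphi(x-a_l)/\varphi_0(x)\le4^de^{-0.18r^2}$ there. It follows that $\epsilon$ and its first two derivatives tend to zero uniformly as $R\to\infty$. For large $R$, the forecast is thus a $k$-component mixture with the stated curvature bounds. Its first marginal does not depend on the $v_l$ and satisfies the stated bound on $D$.

**The method rarely finds a hidden component.** Let $\mathcal B_l$ be the closed ball of radius $0.6R$ about $a_l$. Fix $l$, and condition on $Y$ and the other directions. Then $v_l$ is still uniform.

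With probability at least $1-Mw\ge3/4$, no forecast sample comes from the $l$th term of the sum in (11). On that event, run the method with this term deleted from the oracle. Its queries and output are then independent of $v_l$.

A fixed point lies in $\mathcal B_l$ only if the direction of its last $d-1$ coordinates has inner product at least $0.8$ with $v_l$. This has probability at most $e^{-0.32(d-1)}$, by the spherical cap bound. So some query or the output meets $\mathcal B_l$ with probability at most $(e^{d/4}+1)e^{-0.32(d-1)}\le1/8$. If none does, the modified and true runs agree. Hence $\mathbb P(\widehat X\in\mathcal B_l\mid Y)\le3/8$.

**Conclusion.** Let
$$E=\{(y,x):|y-lb|<b/2\text{ and }x\in\mathcal B_l\text{ for some }l\}.$$
For large $C_1$ and $R$,
$$\mathbb P((Y,X)\in E)\ge0.99(k-1)w,\qquad\mathbb P(Y>b/2)\le1.01(k-1)w.$$
The windows $|y-lb|<b/2$ are disjoint, so $\mathbb P((Y,\widehat X)\in E)\le0.38(k-1)w$. The joint laws of $(v,Y,X)$ and $(v,Y,\widehat X)$ therefore have squared Hellinger distance at least
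$$(\sqrt{0.99}-\sqrt{0.38})^2(k-1)w\ge\frac{k-1}{32\max(M,k)}.$$
This distance is the average over $v$ of the error in Theorem 3. Some choice of $v$ therefore attains the bound. ∎
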